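# Work decomposition in single-station multiclass queueing networks with changeover times via a count of waiting pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the work decomposition laws of Bertsimas and Niño-Mora for a single-server multiclass queueing network with Poisson arrivals, Bernoulli feedback and changeover times. The hypotheses are the original ones: service times with finite second moments, load below one, and a nonanticipative, nonpreemptive policy in steady state with finite mean queue lengths. The proof rests on the observation that pairs of waiting jobs are formed and broken at the same rate. We obtain: (1) the laws, for every set of classes, as the sum of two scalar equations; (2) the nonconvex performance bound of the same authors, with two terms in one constraint corrected, for nonidling policies and changeover times with positive means and finite second moments; (3) in the same setting, the fact that the second-moment and semidefinite constraints do not affect the value of that bound.

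## 1 Introduction

We consider one server attending several job classes, where served jobs may return in another class and the server may lose time between services. For each set $S$ of classes, Bertsimas and Niño-Mora (1999, Theorem 5) write the mean work in $S$ as an explicit constant plus terms measuring the work left waiting while the server is not serving $S$. These *work decomposition laws* are the central structural result of their paper and the source of its workload bounds. They are the theorem we reprove.

Decompositions for queues with server interruptions go back to Fuhrmann and Cooper (1985), Boxma and Groenendijk (1987) and Boxma (1989), whose result covers the set of all classes. A proper subset is harder, because jobs fed back into it do not form a Poisson stream. We know of three approaches to laws of this kind.

- Bertsimas and Niño-Mora apply the equality of arrival and departure distributions to each class and each pair of classes. This gives a matrix equation due to Klimov (1974), from which two block-matrix computations extract the laws. Boon, Boxma, Kella and Miyazawa (2017) give general distributional forms of such balance equations.
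- The potential function method (Bertsimas, Paschalidis and Tsitsiklis (1994, 1995), Kumar and Kumar (1994)) sets to zero the drift of a quadratic function of the numbers in system. The mean squared jumps must then be evaluated and collected.
- Scully, Grosof and Harchol-Balter (2020) and Hong and Scully (2024, Theorem 7.2) apply rate conservation to a squared workload, in models with more general jobs and several servers. Their laws involve second moments of the work a job brings, and means at the epochs when jobs re-enter the set. Both must be converted to reach the laws considered here.

Our proof also balances a quadratic quantity, and it owes that idea to these works. Our contribution is the choice of quantity: we count pairs of *distinct* jobs that are both *waiting*. No job is paired with itself, so no squared jumps arise. The job in service is left out, so the constant appears directly in its final form. The laws then follow by adding two scalar equations, with no matrix algebra and no second moment of any workload or queue length.

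Section 2 describes the model. Section 3 derives the two equations, and Section 4 adds them, which completes the proof. Section 5 is a supplement: it deduces the paper's general performance bound (its Theorem 9) from the same equations. Section 6 concludes.

## 2 The model: one server, with feedback and changeovers

The job classes are $\mathcal N=\{1,\dots,n\}$. External $j$-jobs arrive in independent Poisson streams of rates $\alpha_j$. An $i$-service has mean $\beta_i>0$ and second moment $\beta_i^{(2)}<\infty$, and we put $r_i=\beta_i^{(2)}/(2\beta_i)$. When it ends, the job becomes a $j$-job with probability $p_{ij}$ and leaves with the remaining probability. The matrix $I-P$ is invertible, and the total arrival rates solve the traffic equations

$$\lambda_j=\alpha_j+\sum_i\lambda_ip_{ij}.$$

Classes that receive no jobs are discarded, so $\lambda_j>0$. We write $\rho_i=\lambda_i\beta_i$ and $\rho(S)=\sum_{i\in S}\rho_i$, and assume $\rho=\rho(\mathcal N)<1$. Between services the server may change queues or stand idle. Arrival streams, service times, routing choices and changeover times are mutually independent.

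A policy is *admissible* if it satisfies three conditions:

- It does not interrupt services or changeovers.
- It uses no information about future arrivals, durations or routing choices.
- The system has a stationary regime under it, with finite mean queue lengths.

We work in that regime. Let $L_j(t)$ be the number of $j$-jobs in the system and $B_j(t)$ the indicator that one is in service. Put $B^S=\sum_{j\in S}B_j$ and $B=B^{\mathcal N}$. An omitted time argument is $0$. With $E^{S_i}$ denoting the Palm mean just after the start of an $i$-service, the performance measures are

$$x_j=E[L_j],\qquad x_j^0=E[L_j\mid B=0],\qquad x_j^{S_i}=E^{S_i}[L_j].$$

The jobs not in service make up the *waiting room*. Every external or fed-back job enters it, if only for zero time. Simultaneous events are taken one at a time in their causal order.

We use two textbook facts, on which the original proof also relies (see Baccelli and Brémaud (1994)).

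- **PASTA** (Wolff (1982)). A nonnegative function of the system state has the same mean just before an external $j$-arrival as at a fixed time.
- **Campbell's formula**, or $H=\lambda G$. Suppose each epoch of a stationary point process of rate $\nu$ generates a nonnegative amount with Palm mean $G$, paid out over time in a jointly stationary way. Then the mean total paid in a unit of time is $\nu G$.

## 3 Conservation of waiting pairs

We first record that a stationary quantity rises and falls at the same mean rate. This is the rate conservation principle (see Miyazawa (1994)), in a known form that needs no integrability (compare Simons (1977)).

**Lemma 1** *Let $\Phi$ be a real-valued stationary process with $\Phi(1)-\Phi(0)=U-D$, where $U,D$ are finite and nonnegative. Then $E[U]=E[D]$.*

**Proof** Since $\Phi(0)$ and $\Phi(1)$ have the same law,
$$P\{\Phi(0)\le z<\Phi(1)\}=P\{\Phi(1)\le z<\Phi(0)\}\quad\text{for every } z.$$
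Integrating over $z$ gives $E[(U-D)^+]=E[(D-U)^+]$. Add $E[\min(U,D)]$ to both sides. ∎

In particular, $i$-services start at rate $\lambda_i$ and $E[B_i]=\rho_i$. Indeed, their rate is $E[B_i]/\beta_i$ by Campbell's formula, and Lemma 1 applied to each $L_j$ shows that these rates solve the traffic equations.

Now give each $j$-job a weight $v_j\ge0$, and let $Q(t)$ be the total weight in the waiting room. Put

$$a=\sum_j\alpha_jv_j,\qquad u_i=\sum_jp_{ij}v_j,\qquad q_i=E^{S_i}[Q].$$

Thus $q_i$ does not include the job that has just entered service.

**Proposition 1** *Under any admissible policy the $q_i$ are finite, and*

(a)
$$E[Q]=\sum_i\rho_i(q_i+ar_i)+(1-\rho)E[Q\mid B=0];\tag{1}$$

(b)
$$\sum_i\lambda_iv_iq_i=aE[Q]+\sum_i\lambda_iu_i(q_i+a\beta_i).\tag{2}$$

**Proof**

(a) During a service the waiting room changes only through external arrivals, which bring weight at mean rate $a$. The service length $\sigma$ is independent of these arrivals and of the initial value of $Q$. Given $\sigma$, the mean of $Q$ at time $s<\sigma$ into an $i$-service is therefore $q_i+as$. By Campbell's formula,

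$$E[QB_i]=\lambda_iE\Big[\int_0^\sigma(q_i+as)\,ds\Big]=\rho_i(q_i+ar_i).\tag{3}$$

Hence $q_i$ is finite, and summing over $i$ gives (1).

(b) Give each unordered pair of distinct waiting jobs the product of their weights, and let $\Phi(t)$ be the sum over all such pairs. A job that enters or leaves the waiting room changes $\Phi$ by its own weight times the weight of the other waiting jobs. This happens in three ways.

| Event | Effect on $\Phi$ | Rate | Weight of the job | Mean weight of the others |
|---|---|---|---|---|
| external $j$-arrival | rise | $\alpha_j$ | $v_j$ | $E[Q]$ |
| feedback from $i$ to $j$ | rise | $\lambda_ip_{ij}$ | $v_j$ | $q_i+a\beta_i$ |
| start of an $i$-service | fall | $\lambda_i$ | $v_i$ | $q_i$ |

The first row is PASTA. The second holds because, as in (a), $Q$ has mean $q_i+a\beta_i$ at the end of an $i$-service, and the routing choice is independent of it. The third is the definition of $q_i$. Lemma 1, applied to the total rise and total fall of $\Phi$ in $(0,1]$, gives (2). ∎

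## 4 Work decomposition laws

Fix $S\subseteq\mathcal N$, with complement $S^c$. Let $V_i^S$ solve

$$V_i^S=\beta_i+\sum_{j\in S}p_{ij}V_j^S,\qquad i\in\mathcal N.\tag{4}$$

For $i\in S$ this is the mean service that a waiting $i$-job will receive before it first leaves $S$. The *$S$-workload* $V^S(t)$ is the actual remaining service of this kind, summed over the jobs whose class at time $t$ is in $S$. Define

$$\rho^0(S)=\sum_{j\in S}\alpha_jV_j^S,\qquad 
f(S)=\frac{\rho^0(S)}{1-\rho^0(S)}\sum_{i\in\mathcal N}\rho_i(V_i^S-\beta_i+r_i)+\sum_{i\in S}\rho_iV_i^S .$$

**Theorem 1 (Work decomposition laws of Bertsimas and Niño-Mora)** *For every admissible policy and every $S\subseteq\mathcal N$,*

(a)
$$\sum_{j\in S}V_j^Sx_j=f(S)+\frac{1}{1-\rho^0(S)}\sum_{i\in S^c}\sum_{j\in S}\lambda_iV_i^SV_j^Sx_j^{S_i}+\frac{1-\rho}{1-\rho^0(S)}\sum_{j\in S}V_j^Sx_j^0;\tag{5}$$

(b)
$$\begin{aligned}E[V^S]={}&f(S)-\sum_{i\in S}\rho_i(\beta_i-r_i)-\frac{\rho^0(S)}{1-\rho^0(S)}\sum_{i\in S^c}\rho_ir_i\\
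&+\frac{1}{1-\rho^0(S)}\sum_{i\in S^c}(\lambda_iV_i^S-\rho_i)E^{S_i}[V^S]+\frac{1-\rho(S)}{1-\rho^0(S)}E[V^S\mid B^S=0].\end{aligned}\tag{6}$$

**Proof**

(a) Take $v_j=V_j^S$ on $S$ and $v_j=0$ on $S^c$. Then $a=\rho^0(S)$, and $u_i=V_i^S-\beta_i$ by (4). The traffic equations give $a=\sum_i\lambda_i(v_i-u_i)\le\rho(S)<1$.

Add (1) and (2). On the right, $q_i$ has coefficient $\lambda_i(\beta_i+u_i)=\lambda_iV_i^S$, so the terms in $q_i$ with $i\in S$ cancel against the left. What remains is

$$(1-a)E[Q]=a\sum_{i\in\mathcal N}\rho_i(V_i^S-\beta_i+r_i)+\sum_{i\in S^c}\lambda_iV_i^Sq_i+(1-\rho)E[Q\mid B=0].\tag{7}$$

Divide by $1-a$ and add $\sum_{i\in S}\rho_iV_i^S$, the mean weight in service. The result is (5), because $Q=\sum_{j\in S}V_j^SL_j$ whenever no $S$-job is in service.

(b) This is (5) in terms of $V^S$. Given the past, a waiting job contributes its weight to the mean of $V^S$. A job in service in class $i\in S$ contributes its residual service time plus $u_i$, which by Campbell's formula has time average $\rho_i(r_i+u_i)$. Hence

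$$E[V^S]=\sum_{j\in S}V_j^Sx_j-\sum_{i\in S}\rho_i(\beta_i-r_i),\qquad E^{S_i}[V^S]=q_i\quad(i\in S^c),$$

and, by (3),

$$(1-\rho)\sum_{j\in S}V_j^Sx_j^0=(1-\rho(S))E[V^S\mid B^S=0]-\sum_{i\in S^c}\rho_i(q_i+ar_i).$$

Substituting these into (5) gives (6). ∎

**Remarks:**

1. The proof does not use what the server does between services. It therefore covers idling policies and zero changeover times.
2. The case $S=\mathcal N$ is the law of Boxma (1989). Dropping the last two terms of (5) gives the workload bound $\sum_{j\in S}V_j^Sx_j\ge f(S)$.
3. As a potential function, $2\Phi=Q^2-\sum_jv_j^2(L_j-B_j)$. The usual choice is $(\sum_jv_jL_j)^2$, which also includes the self-pairs and the job in service.

## 5 The nonconvex relaxation

In this section $n\ge2$, and a changeover from queue $k$ to queue $l\ne k$ has mean $s_{kl}>0$ and second moment $s_{kl}^{(2)}<\infty$. A policy is *nonidling* if the server is always serving or changing over.

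Vectors are columns, $e_i$ is the $i$th unit vector, and $p_i=(p_{ij})_j$. Over an $i$-service, feedback included, the vector $L$ changes by $\Delta_i=A_i+\xi_i-e_i$. Here $A_i$ counts the external arrivals, and $\xi_i$ is independent of it, equal to $e_j$ with probability $p_{ij}$ and to $0$ otherwise. Put $m_i=E[\Delta_i]=\beta_i\alpha+p_i-e_i$.

The relaxation has the following entrywise nonnegative variables, besides $x$ and $x^0$:

- $x^{D_i}$, standing for the mean of $L$ just after an $i$-service;
- $y_{kl}$, standing for the rate of $k\to l$ changeovers;
- $h_{kl}$ and symmetric $M_{kl}$, standing for the means of $L$ and $LL'$ at the start of such a changeover (zero if it never occurs).

We abbreviate $z_i=x^{D_i}-m_i$, and all changeover sums run over distinct indices. The first-moment constraints are, for all $i$,

$$x=\sum_k\rho_k(z_k+r_k\alpha)+(1-\rho)x^0,\qquad z_i\ge0,\tag{8}$$

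$$\sum_k\lambda_k(e_k-p_k)(x^{D_k}-p_k)'-\alpha x'\ \text{ is skew-symmetric},\tag{9}$$

$$\sum_{k,l}y_{kl}s_{kl}=1-\rho,\qquad \sum_{k,l}y_{kl}\big(s_{kl}h_{kl}+\tfrac12s_{kl}^{(2)}\alpha\big)=(1-\rho)x^0,\tag{10}$$

$$\sum_ly_{il}=\sum_ky_{ki},\tag{11}$$

$$\sum_ly_{il}h_{il}-\sum_ky_{ki}(h_{ki}+s_{ki}\alpha)=\lambda_im_i.\tag{12}$$

The second-moment and semidefinite constraints are

$$\sum_ly_{il}M_{il}-\sum_ky_{ki}M_{ki}=C_i,\qquad M_{kl}\succeq h_{kl}h_{kl}',\tag{13}$$

where

$$C_i=\lambda_i\big(z_im_i'+m_iz_i'+E[\Delta_i\Delta_i']\big)+\sum_ky_{ki}\Big(s_{ki}\big(h_{ki}\alpha'+\alpha h_{ki}'+\operatorname{Diag}\alpha\big)+s_{ki}^{(2)}\alpha\alpha'\Big).$$

These are constraints (46)–(54) of Bertsimas and Niño-Mora, with the diagonal of their (53) corrected as explained in Remark 1 below.

**Theorem 2** *Under the assumptions of this section:*

(a) *The performance measures of every admissible nonidling policy satisfy (8)–(12).*

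(b) *Every nonnegative solution of (8)–(12) extends to a nonnegative solution of (13).*

*Hence, for any cost function $c$, the infimum of $c(x)$ subject to (8)–(13) is a lower bound on the cost of every admissible nonidling policy. Deleting (13) does not change this infimum.*

**Proof** For a weight vector $v$, the quantities of Section 3 are related to the present variables by

$$q_i=v'z_i-v_i=v'(x^{D_i}-p_i)-a\beta_i,\qquad E[Q]=v'x-\sum_i\rho_iv_i.\tag{14}$$

Under this substitution, (1) is the inner product of the equation in (8) with $v$. Equation (2) becomes

$$\sum_i\lambda_i(v_i-u_i)\,v'(x^{D_i}-p_i)=a\,v'x,$$

which says that the quadratic form of the matrix in (9) vanishes at $v$.

(a) We have $z_i=x^{S_i}\ge0$. Proposition 1 with $v=e_j$ and $v=e_j+e_k$ then gives (8) and (9). Applying Campbell's formula to changeovers, as in (3), gives (10) and shows that $y_{kl}$ and $h_{kl}$ are finite.

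Let $J_i(t)$ indicate that the server is at queue $i$. Lemma 1 for $J_i$ is (11). The process $L_jJ_i$ rises when the server arrives, at mean rate $\sum_ky_{ki}(h_{ki}+s_{ki}\alpha)_j$. It falls when the server leaves, at mean rate $\sum_ly_{il}(h_{il})_j$. In between, the server performs only $i$-services, which change it at net mean rate $\lambda_i(m_i)_j$. So Lemma 1 for $L_jJ_i$ is (12).

(b) We first show that $\sum_iC_i=0$. Take any real $v$, and use (14) to define numbers $q_i$ and $\bar Q$, the latter in place of $E[Q]$. Put $b=\sum_j\alpha_jv_j^2$, so that $E[(v'A_i)^2]=a^2\beta_i^{(2)}+b\beta_i$. The service term of $v'C_iv$ is $\lambda_i$ times

$$\begin{aligned}&E[(q_i+v'A_i+v'\xi_i)^2]-(q_i+v_i)^2\\
&\qquad=2a\beta_i(q_i+ar_i)+2\big[u_i(q_i+a\beta_i)-v_iq_i\big]+b\beta_i+\sum_jp_{ij}v_j^2-v_i^2.\end{aligned}$$

By (10), the changeover terms sum over $i$ to $(1-\rho)(2a\,v'x^0+b)$. Using (8) and (9) in the forms (1) and (2), and then the traffic equations, we get

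$$\sum_iv'C_iv=2a\bar Q-2a\bar Q+\sum_jv_j^2\Big(\alpha_j+\sum_i\lambda_ip_{ij}-\lambda_j\Big)=0 .$$

The $C_i$ are symmetric, so their sum is zero.

Next we show that the arcs with $y_{kl}>0$, directions ignored, connect $\mathcal N$. Let $K$ be a component and put $\lambda^K=\sum_{i\in K}\lambda_ie_i$. Summing (12) over $i\in K$ cancels the $h$ terms and leaves $(I-P')\lambda^K=\tau\alpha$ for a scalar $\tau$. Thus $\lambda^K=\tau\lambda$, and positivity of $\lambda$ forces $K=\mathcal N$.

On a connected graph, any supplies summing to zero are the net outflows of a signed flow along a spanning tree. Apply this to each entry of the $C_i$, and divide the flow on each tree arc by $y_{kl}$. With $M_{kl}=0$ on the other arcs, this gives symmetric matrices satisfying the equations in (13).

Finally, add $t(I+\mathbf 1\mathbf 1')$ to every $M_{kl}$. By (11) the equations still hold. For large $t$ all entries are nonnegative and $M_{kl}\succeq h_{kl}h_{kl}'$. ∎

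**Remarks:**

1. In the July 1998 version of their paper, the diagonal equations of (53) omit the Poisson term $\alpha_js_{ki}$ of a changeover and reverse the sign of the term $\alpha_j\beta_i$ of a service. A correction is necessary: since $\sum_iC_i=0$, summing the uncorrected equations over $i$ would give $\alpha_j(1+\rho)=0$ for every $j$.
2. Constraint (9) is Klimov's matrix equation, Theorem 1 of Bertsimas and Niño-Mora. Constraint (12) expresses their Theorem 3(a), which rests on an observation of Eisenberg (1972).
3. Theorem 2 does not require finite second moments of the queue lengths. Part (b) concerns the relaxation as stated. If policy-specific conditions are placed on the $M_{kl}$, as for exhaustive service, (13) can carry information.

## 6 Conclusions

The work decomposition laws are the sum of two equations about the waiting room. One averages its weight over time, and the other balances the formation and breakup of its pairs. Under the assumptions of Section 5, the same equations and the first-moment server relations also give the nonconvex performance bound, whose semidefinite constraints can then be dropped.
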